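\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\allowdisplaybreaks
\begin{document}
\title{A conditionally optimal approximation ratio for partitioning a set with associated subsets of bounded size and overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Partitioning with associated subsets of bounded size and overlap}
\institute{}
\maketitle

\begin{abstract}
The paper is concerned with the problem, studied by Zinder, Lin and Berli\'nska, of distributing jobs with shared tools among $m$ identical machines. Suppose that a job needs at most $d\ge2$ tools, a tool is needed by at most $\Delta\ge2$ jobs, and all weights are integers between $1$ and $W$. Their algorithm, started from a suitable partition, is shown to have asymptotic ratio $\rho=\Delta(1+W(d-1))/(\Delta+Wd)$. Under the Small-Set Expansion Hypothesis and $NP\not\subseteq BPP$, no polynomial-time algorithm has a smaller one. Moreover, unless $d=\Delta=2$, randomised algorithms can improve $\rho$ by the same constant for every fixed $m$ if and only if they can solve a search version of small-set expansion.
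\end{abstract}

\section{Introduction}

Let $N$ and $M$ be disjoint finite sets whose elements, called jobs and tools respectively, have positive integer weights $p_x$. Each job $i$ needs a set of tools $M(i)\subseteq M$, and the set $N(j)$ of jobs that need tool $j$ is non-empty. For $R\subseteq N$, let $M(R)=\cup_{i\in R}M(i)$ and call
\[
 \ell(R)=\sum_{i\in R}p_i+\sum_{j\in M(R)}p_j
\]
the load of $R$. Given $m<|N|$, Minimum-Weight Partitioning of a Set with Associated Subsets (MWPSAS) asks for a partition $N^1,\dots,N^m$ of $N$ which minimises $f=\max_e\ell(N^e)$. The optimal value will be denoted by $f^*$. The load is monotone and subadditive, so $f^*\ge\ell(N)/m$. Empty parts will be allowed, because moving a job to an empty part never increases $f$.

Zinder, Lin and Berli\'nska \cite{ZLB} came to MWPSAS from software testing and identified it with the scheduling problem $P|bipartite,dup,c_{ij}=\infty|C_{\max}$. They proved that it is strongly NP-hard for unit weights, even if all $|M(i)|=1$ or all $|N(j)|=1$. They also gave an algorithm that converts an arbitrary initial partition of $N$ into a solution. For unit weights and $|M(i)|=1$, a natural initial partition gives $f\le f^*+1$, which is best possible unless $P=NP$. This raises the question of how good their method can be when jobs need several tools and tools are shared, and whether any other method can do better.

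For integers $d,\Delta\ge2$ and $W\ge1$, let MWPSAS$(d,\Delta,W)$ be the case where all $|M(i)|\le d$, all $|N(j)|\le\Delta$, and all $p_x\le W$. In scheduling terms, $d$ and $\Delta$ bound the in-degrees and out-degrees of the precedence graph. Let
\begin{equation}\label{rho}
 \rho=\rho(d,\Delta,W)=\frac{1+W(d-1)}{1+Wd/\Delta}.
\end{equation}
The denominator is the load per job when jobs have weight $1$, tools have weight $W$, all degrees are as large as allowed, and no tool is duplicated. The numerator is the load per job when each job finds just one of its tools already installed. Observe that $\rho$ is non-decreasing in $\Delta$ and $W$, and that $\rho\ge1$ with equality only for $d=\Delta=2$. For unit weights, $\rho=d\Delta/(d+\Delta)$; for example, $\rho(2,3,1)=6/5$.

An algorithm has asymptotic ratio $r$ if it guarantees $f\le rf^*+o(f^*)$. The following results are proved below for MWPSAS$(d,\Delta,W)$:
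\begin{itemize}
\item[(a)] under the Small-Set Expansion Hypothesis (SSEH) and $NP\not\subseteq BPP$, no polynomial-time algorithm has an asymptotic ratio below $\rho$ (Theorem \ref{thm:hard});
\item[(b)] the algorithm of \cite{ZLB}, with a suitable initial partition, has asymptotic ratio $\rho$ (Theorem \ref{thm:alg});
\item[(c)] if $\rho>1$, then an assumption about small-set expansion is unavoidable: a randomised improvement of $\rho$, by the same constant for every fixed $m$, is equivalent to solving the search problem SMALL-SET defined in Section \ref{sec:hard} (Corollary \ref{cor:equiv}).
\end{itemize}
Results (b) and (c) use no complexity assumption.

Other versions of MWPSAS are known as virtual machine colocation \cite{SSS} and pagination \cite{GKM}. The problem is also a case of submodular load balancing, for which the ratio $O(\sqrt{|N|/\ln|N|})$ is attainable \cite{SF}. The closest earlier lower bound seems to be Lemma 4 of Manurangsi \cite{Man}. Under SSEH, it implies that ratios below $2$ are NP-hard for $m=2$, but it gives no bound for prescribed degrees. Random sampling is a standard way of transferring hardness to graphs of bounded degree \cite{Tre,LRV,BGH}, and in these papers it gives bounds that are asymptotic in the degree. The reduction below is also random, but it gives the exact ratio for every pair of degrees.

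Several other ideas are borrowed. The hardness of SMALL-SET comes from Raghavendra, Steurer and Tulsiani \cite{RST}. Lemma \ref{lem:sparse} extends the classical first-moment proof that small subgraphs of random regular graphs are nearly forests. Cutting a graph into connected pieces in order to save vertices was used for a related min-sum problem in \cite{GHLO}. Lemma \ref{lem:cut} uses random walks and truncation in the manner of \cite{ABS,RSch}.

\section{Computational complexity}\label{sec:hard}

In what follows, $d$, $\Delta$ and $W$ are constants, and $b=\max\{d,\Delta\}+W$. A randomised algorithm is required to run in polynomial time and to succeed with probability at least $2/3$.

A weighted graph is a finite set $V$ with a symmetric non-negative rational matrix $w$ whose entries sum to $1$. Write $w(S,S')=\sum_{u\in S,v\in S'}w(u,v)$ and $\mu(S)=w(S,V)$. For $0<\eta\le1/2$, consider the following search version of small-set expansion.

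\begin{quote}
SMALL-SET$(\eta,m)$ Given a weighted graph which is promised to have a partition $V_1,\dots,V_m$ such that
\begin{equation}\label{promise}
 \mu(V_e)\le\frac{1+\eta}{m}\ \mbox{ for all } e\quad\mbox{and}\quad\sum_{e=1}^m w(V_e,V_e)\ge1-\eta,
\end{equation}
find a set $S\subseteq V$ such that
\begin{equation}\label{goal}
 \mu(S)\le\frac1{\eta m}\quad\mbox{and}\quad w(S,S)\ge\frac{\eta}{m}.
\end{equation}
\end{quote}

\noindent Observe that one of the sets $V_e$ satisfies (\ref{goal}), that an answer can be checked in polynomial time, and that decreasing $\eta$ can only make the problem easier.

Let $1/\eta$ be an integer. A weighted graph is transformed into a random instance of MWPSAS$(d,\Delta,W)$ as follows. Set $T=d\Delta|V|^2/\eta$. Let $a_{uv}$ be $mTw(u,v)$ rounded down to a multiple of $d\Delta$, and let $a_u=\sum_v a_{uv}$. The rounding loses at most $d\Delta|V|^2=\eta T$ in total, so
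\begin{equation}\label{round}
 a_{uv}\le mTw(u,v)\quad\mbox{and}\quad\sum_{u\in S}a_u\ge mT\mu(S)-\eta T\quad\mbox{for all }S\subseteq V.
\end{equation}
Create $a_{uv}$ arcs from $u$ to $v$ for every ordered pair $(u,v)$. Then, for each $u$,
\begin{itemize}
\item order the $a_u$ arcs leaving $u$ at random and cut the list into numbered blocks of $d$ arcs, which are the jobs located at $u$ and have weight $1$;
\item order the $a_u$ arcs entering $u$ at random and cut the list into numbered blocks of $\Delta$ arcs, which are the tools located at $u$ and have weight $W$.
\end{itemize}
All orderings are uniform and independent. Each arc is viewed as an edge between the job and the tool that contain it. This gives a bipartite multigraph $B$ on a fixed node set $N\cup M$, and $M(i)$ is the set of neighbours of $i$ in $B$. By (\ref{round}),
\begin{equation}\label{jobs}
 |N|\ge m(1-\eta)T/d>m.
\end{equation}

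For a job $x$ located at $u$ and a tool $y$ located at $v$, let
\[
 \pi(x,y)=\pi(y,x)=\frac{9d\Delta\,a_{uv}}{a_ua_v},
\]
and let $\pi$ be zero on pairs of jobs and on pairs of tools. The matrix $\pi$ is not random. Its row sums are $9d$ or $9\Delta$, and so do not exceed $\Lambda=9b$. It has at most $2|V|$ different rows. For $X\subseteq N\cup M$, let $E(X)$ be the number of edges of $B$ inside $X$, and let $\pi(X)$ be the sum of $\pi(x,y)$ over all jobs $x\in X$ and tools $y\in X$.

The next lemma shows that a small subgraph of $B$ is nearly a forest unless it has large $\pi(X)$. It is essential that the constant $\kappa$ depends on neither $m$ nor $\eta$.

\begin{lemma}\label{lem:sparse}
Let $0<\gamma\le1$ and $\kappa=\frac{\gamma}{3}(8\Lambda)^{-1/\gamma}$. With probability at least $63/64$, every $X\subseteq N\cup M$ such that
\begin{equation}\label{dense}
 |X|\le T\quad\mbox{and}\quad E(X)\ge|X|+\gamma T
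\end{equation}
satisfies $\pi(X)>\kappa T$.
\end{lemma}
\begin{proof}
Consider any list of job--tool pairs $(x_1,y_1),\dots,(x_t,y_t)$, possibly with repetitions, where $x_h$ is located at $u_h$ and $y_h$ at $v_h$. The expected number of sequences of $t$ distinct edges of $B$ with these ends is at most
\begin{equation}\label{moment}
 \prod_{h=1}^t\pi(x_h,y_h).
\end{equation}
Indeed, the arcs can be chosen in at most $\prod_h a_{u_hv_h}$ ways. If $k\ge 1$ of the chosen arcs leave $u$, then they all fall into the prescribed jobs with probability at most
\[
 \frac{d^k}{a_u(a_u-1)\cdots(a_u-k+1)}\le\frac{d^k}{(a_u!)^{k/a_u}}\le\left(\frac{3d}{a_u}\right)^k.
\]
The same bound, with $\Delta$ in place of $d$, holds for tools. Since the orderings are independent, (\ref{moment}) follows.

Suppose that $X$ satisfies (\ref{dense}) and $\pi(X)\le\kappa T$. These properties are preserved when the tree components of the subgraph induced by $X$ are deleted. So, assume that every component contains a cycle, where two parallel edges count as a cycle. In each component, take a connected spanning subgraph with exactly one cycle. Direct the cycle cyclically and the other edges towards it. Each $x\in X$ now has its own edge, which leads to some $\varphi(x)\in X$. At least $s=\lceil\gamma T\rceil$ edges inside $X$ remain unused, and $s$ of them can be listed in at least $s!$ ways.

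Let $z=1/(4\Lambda)$. For a fixed $X$ with $|X|\le T$ and $\pi(X)\le\kappa T$, and a fixed map $\varphi:X\to X$, the bound (\ref{moment}) and Markov's inequality show that such edges exist with probability at most
\[
 \frac{\pi(X)^s}{s!}\prod_{x\in X}\pi(x,\varphi(x)).
\]
Furthermore,
\[
 \frac{\pi(X)^s}{s!}\le\left(\frac{3\kappa}{\gamma}\right)^s\le(8\Lambda)^{-T}\le2^{-T}z^{|X|}.
\]
Hence, the statement of the lemma fails with probability at most $2^{-T}\Sigma$, where
\[
 \Sigma=\sum_{X\subseteq N\cup M}\ \sum_{\varphi:X\to X}\ \prod_{x\in X}z\,\pi(x,\varphi(x)).
\]

The digraph of any $\varphi$ consists of disjoint directed cycles with an in-tree rooted at each of their nodes. Define the value of a digraph as the product of $z\pi(x,y)$ over its arcs $(x,y)$. The total value of all in-trees with a given root $x$ is at most $2$. This follows by induction on the permitted height: for height zero the total is $1$, and the inductive step bounds it by
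\[
 \prod_y\bigl(1+2z\pi(y,x)\bigr)\le\exp(2z\Lambda)=\exp(1/2)<2.
\]
A directed cycle of length $t$ corresponds to $t$ closed walks. Therefore, dropping the requirement of disjointness,
\[
 \Sigma\le\prod_{\mbox{\scriptsize cycles }C}\Bigl(1+\prod_{(x,y)\in C}2z\pi(x,y)\Bigr)\le\exp\Bigl(\sum_{t\ge1}\frac{(2z)^t\,\mathrm{tr}(\pi^t)}{t}\Bigr).
\]
The symmetric matrix $\pi$ has rank at most $2|V|$, and its eigenvalues do not exceed $\Lambda$ in absolute value. So $\mathrm{tr}(\pi^t)\le2|V|\Lambda^t$, and
\[
 \Sigma\le\exp\Bigl(2|V|\sum_{t\ge1}\frac{2^{-t}}{t}\Bigr)=4^{|V|}.
\]
Since $T\ge8|V|^2$, the probability of failure is at most $2^{-6}$.
\qed
\end{proof}

\begin{theorem}\label{thm:red}
For every $\varepsilon>0$, there exists $\eta\in(0,1/2]$ such that the following holds for every fixed $m$. If MWPSAS$(d,\Delta,W)$ with $m$ parts has a randomised $(\rho-\varepsilon)$-approximation algorithm, then SMALL-SET$(\eta,m)$ has a randomised algorithm.
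\end{theorem}
\begin{proof}
Let $\alpha=1/d+W/\Delta$ and $c=\alpha+1+dW$. By (\ref{rho}), $\rho\alpha d=1+W(d-1)$. Choose a positive $\gamma\le\varepsilon\alpha/(2W)$ such that $1/\gamma$ is an integer, take $\kappa$ from Lemma \ref{lem:sparse}, and let $\theta=\kappa/(18b)$. Finally, choose a positive $\eta$ such that $1/\eta$ is an integer and
\[
 \eta\le\min\left\{\frac12,\ \frac{\varepsilon\alpha}{2\rho(\alpha+c)},\ \frac{\kappa}{18},\ \frac1{b/\theta+1}\right\}.
\]
None of these constants depends on $m$. Apply the construction above to a weighted graph satisfying (\ref{promise}).

By (\ref{promise}) and (\ref{round}), at most $\eta mT$ jobs contain an arc between two different sets $V_e$. Distribute these jobs evenly, so that each part receives at most $\eta T$ of them. Assign every other job located in $V_e$ to part $e$. The tools of such a job are also located in $V_e$. Hence, for all outcomes of the random choices,
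\begin{equation}\label{yes}
 f^*\le\eta T(1+dW)+(1+\eta)T\left(\frac1d+\frac W\Delta\right)=(\alpha+c\eta)T.
\end{equation}

Run the approximation algorithm, and suppose that it succeeds and that the event in Lemma \ref{lem:sparse} occurs. By (\ref{jobs}), some part of the returned partition contains a set $R$ of exactly $(1-\eta)T/d$ jobs (this number is an integer). Let $X=R\cup M(R)$. Then $E(X)=d|R|$ and, by virtue of (\ref{yes}),
\begin{align*}
 W\bigl(E(X)-|X|\bigr)&=W\bigl((d-1)|R|-|M(R)|\bigr)=\bigl(1+W(d-1)\bigr)|R|-\ell(R)\\
 &\ge\rho\alpha(1-\eta)T-(\rho-\varepsilon)(\alpha+c\eta)T\\
 &\ge\bigl(\varepsilon\alpha-\rho(\alpha+c)\eta\bigr)T\ge W\gamma T.
\end{align*}
In particular, $|X|\le E(X)\le T$. So $X$ satisfies (\ref{dense}), and consequently $\pi(X)>\kappa T$.

Let $g_N(u)$ and $g_M(u)$ be the fractions of the jobs and of the tools located at $u$ which belong to $X$; both are zero if $a_u=0$. Then
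\[
 \sum_{u,v}a_{uv}\,g_N(u)g_M(v)=\frac{\pi(X)}9>\frac{\kappa T}9,\qquad
 \sum_u a_u\bigl(g_N(u)+g_M(u)\bigr)\le b|X|\le bT.
\]
Return $S=\{u:g_N(u)+g_M(u)>\theta\}$. The second inequality gives $\sum_{u\in S}a_u\le bT/\theta$, and therefore, by (\ref{round}),
\[
 \mu(S)\le\frac{b/\theta+\eta}{m}\le\frac1{\eta m}.
\]
In the first sum, the terms with $u\notin S$ or $v\notin S$ contribute at most
\[
 \theta\sum_v a_vg_M(v)+\theta\sum_u a_ug_N(u)\le\theta bT=\frac{\kappa T}{18}.
\]
Hence, $mTw(S,S)\ge\sum_{u,v\in S}a_{uv}\ge\kappa T/18\ge\eta T$, and $S$ satisfies (\ref{goal}). This happens with probability at least $2/3-1/64$, and a second attempt raises it above $2/3$.
\qed
\end{proof}

SSEH \cite{RS} asserts that, for every $\eta>0$, there exists $\delta>0$ for which it is NP-hard to distinguish two kinds of regular weighted graphs: those where some $S$ with $\mu(S)=\delta$ has $w(S,S)\ge(1-\eta)\delta$, and those where every such $S$ has $w(S,S)\le\eta\delta$.

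The next proof uses Theorem 3.5 of \cite{RST}, with the constant in the first case written as in \cite[Section 2.4]{APW}. Under SSEH, for every integer $m$ and all $\sigma,\delta\in(0,1)$, it is NP-hard to distinguish between the following cases for a weighted graph:
\begin{itemize}
\item[(i)] there is a partition $V_1,\dots,V_m$ such that $\mu(V_e)=1/m$ and $w(V_e,V_e)\ge(1-2\sigma)/m$ for all $e$;
\item[(ii)] $w(S,S)\le\Gamma_{1-\sigma/2}(\mu(S))+\delta$ for all $S\subseteq V$.
\end{itemize}
Here $\Gamma_r(x)$ is the probability that two standard Gaussian variables with correlation $r$ both exceed the level which each of them exceeds with probability $x$. Gaussian hypercontractivity gives the standard bound $\Gamma_r(x)\le x^{2/(1+r)}$ for $0\le r\le1$.

\begin{theorem}\label{thm:hard}
Assume SSEH and $NP\not\subseteq BPP$. For every $\varepsilon>0$, there exists $m$ such that no randomised algorithm for MWPSAS$(d,\Delta,W)$ with $m$ parts guarantees $f\le(\rho-\varepsilon)f^*+o(f^*)$.
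\end{theorem}
\begin{proof}
Take $\eta$ from Theorem \ref{thm:red}, applied to $\varepsilon/2$. Let $\sigma=\eta/2$ and $r=1-\sigma/2$. Since $2/(1+r)>1$, there exists $m$ such that
\[
 (\eta m)^{-2/(1+r)}<\frac{\eta}{2m}.
\]
Let $\delta=\eta/(2m)$. In case (i), the promise (\ref{promise}) holds. In case (ii), no set satisfies (\ref{goal}). So a randomised algorithm for SMALL-SET$(\eta,m)$ would imply $NP\subseteq BPP$.

Suppose that an algorithm with the stated guarantee exists for this $m$. Since $f^*\ge|N|/m$, its ratio is at most $\rho-\varepsilon/2$ whenever $|N|$ exceeds some constant. The remaining instances can be solved by enumeration. Theorem \ref{thm:red} now gives a randomised algorithm for SMALL-SET$(\eta,m)$, which is a contradiction.
\qed
\end{proof}

\section{Approximation algorithms}

Throughout this section, $n=\ell(N)$ is the total weight and $L=n/m$, so $1<L\le f^*$. Given an initial partition $R^1,\dots,R^r$ of $N$, the algorithm of \cite{ZLB} returns in polynomial time a solution with
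\begin{equation}\label{ZLBbound}
 f\le\frac1m\sum_{u=1}^r\ell(R^u)+\max_{1\le u\le r}\ell(R^u).
\end{equation}
This is a weakening of the inequality $f\le D$ in the proof of Theorem 4 in \cite{ZLB}. List scheduling \cite{Gra}, which adds each $R^u$ to a part with the least sum of loads, also satisfies (\ref{ZLBbound}).

It is therefore enough to find small sets $R^u$ with a small total load. The procedure below does this for a given integer $k\ge1$. It lets each job choose at most one tool to share with another job. Here $\Delta_j=|N(j)|$.

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\floatname{algorithm}{}
\caption{Initial Partition}
\begin{algorithmic}[1]
\STATE among all sets of pairs $(i,j)$ with $j\in M(i)$ in which each job occurs at most once and each tool $j$ at most $\Delta_j-1$ times, find a set $F$ with the largest $\sum_{(i,j)\in F}p_j$ \label{match}
\STATE let $J$ be the multigraph on $N$ with no edges
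\FOR{each tool $j$}
 \STATE add to $J$ a path, with edges labelled $j$, which passes through the jobs paired with $j$ in $F$ and ends at one further job of $N(j)$
\ENDFOR
\STATE replace each component of $J$ with more than $2dk$ jobs by a spanning tree \label{tree}
\WHILE{some component has more than $2dk$ jobs}
 \STATE delete an edge of this component that leaves at least $k$ jobs on each side \label{split}
\ENDWHILE
\RETURN the job sets $R^1,\dots,R^r$ of the components
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:group}
Initial Partition runs in polynomial time and returns sets such that
\[
 \ell(R^u)\le2d(d+1)Wk\ \mbox{ for all }u\quad\mbox{and}\quad\sum_{u=1}^r\ell(R^u)\le\left(\rho+\frac Wk\right)\ell(N).
\]
\end{lemma}
\begin{proof}
Line \ref{match} is a bipartite matching problem with integer capacities. It is solvable in polynomial time, and its linear relaxation has an integer optimum. Give the value $1/d$ to every pair $(i,j)$ with $\Delta_j\ge2$, and zero to the other pairs. This is feasible, because $\Delta_j/d\le\Delta_j-1$ for $\Delta_j\ge2$. Hence, if tool $j$ occurs $c_j$ times in $F$, then
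\begin{equation}\label{saving}
 \sum_{j\in M}p_j(\Delta_j-c_j)\le\sum_{j\in M}p_jt_j,\quad\mbox{where }t_j=\max\{1,\Delta_j(1-1/d)\}.
\end{equation}

Each job lies on at most $d$ paths, so the degrees in $J$ do not exceed $2d$. Suppose that the edge required in line \ref{split} does not exist. Direct every edge of the tree towards its unique side with at least $k$ jobs. At a node with no outgoing edge, all branches have fewer than $k$ jobs. The tree then has at most $1+2d(k-1)\le2dk$ jobs, which is a contradiction. Thus the procedure terminates with all $|R^u|\le2dk$, which gives the first bound.

If the edges are directed along their paths, then each job has at most one outgoing edge. So line \ref{tree} deletes at most one edge from a component. Consequently, a component which is split into $t$ sets loses at most $t$ edges. Each of these sets has at least $k$ jobs, and so at most $|N|/k$ edges are deleted in total.

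The surviving edges labelled $j$ form a forest on $N(j)$. Therefore, the number of sets $R^u$ that need $j$ is at most $\Delta_j-c_j$ plus the number of deleted edges labelled $j$. Together with (\ref{saving}), this gives
\begin{equation}\label{total}
 \sum_u\ell(R^u)\le\sum_{i\in N}p_i+\sum_{j\in M}p_jt_j+\frac{W|N|}{k}.
\end{equation}
For every tool $j$,
\begin{equation}\label{pertool}
 \frac{\Delta_j}{d}+p_jt_j\le\rho\left(\frac{\Delta_j}{d}+p_j\right).
\end{equation}
Indeed, the left-hand side divided by the bracket equals $1$ if $\Delta_j=1$, and equals $\rho(d,\Delta_j,p_j)\le\rho$ otherwise. The number $q=\sum_{i\in N}p_i-\sum_j\Delta_j/d$ is non-negative, because $\sum_j\Delta_j\le d|N|$. Adding $q\le\rho q$ and all inequalities (\ref{pertool}) shows that the first two terms on the right of (\ref{total}) sum to at most $\rho\,\ell(N)$. Since $|N|\le\ell(N)$, the second bound follows.
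\qed
\end{proof}

Observe that the lemma can also be applied to any $R\subseteq N$ in place of $N$, by restricting the instance to $R$ and $M(R)$.

\begin{theorem}\label{thm:alg}
For MWPSAS$(d,\Delta,W)$ with $m$ as part of the input, the algorithm of \cite{ZLB}, started from Initial Partition with $k=\lceil\sqrt L\,\rceil$, returns a solution with
\[
 f\le\rho L+(2d+1)^2W\sqrt L\le\rho f^*+(2d+1)^2W\sqrt{f^*}.
\]
\end{theorem}
\begin{proof}
By (\ref{ZLBbound}) and Lemma \ref{lem:group}, $f\le\rho L+WL/k+2d(d+1)Wk$. It remains to use $\sqrt L\le k\le2\sqrt L$.
\qed
\end{proof}

Theorems \ref{thm:hard} and \ref{thm:alg} also cover instances where only one of the two degrees is bounded. These are the direct generalisations of the two particular cases in \cite{ZLB}.

\begin{corollary}
Let all weights be $1$ and $d,\Delta\ge2$. If all $|M(i)|\le d$, then asymptotic ratio $d$ is attainable in polynomial time. If all $|N(j)|\le\Delta$, then ratio $\Delta+\varepsilon$ is attainable for every fixed $\varepsilon>0$. Under SSEH and $NP\not\subseteq BPP$, no asymptotic ratio below $d$ and $\Delta$, respectively, is attainable.
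\end{corollary}
\begin{proof}
The ratio $d\Delta/(d+\Delta)$ increases to $d$ as $\Delta\to\infty$ and to $\Delta$ as $d\to\infty$. So Theorem \ref{thm:hard} gives both lower bounds. Neither the algorithm nor the additive term in Theorem \ref{thm:alg} depends on $\Delta$, which gives the first upper bound. For the second, apply the approximation scheme for $P||C_{\max}$ \cite{HS} with processing times $\ell(\{i\})$, and use $\ell(R)\le\sum_{i\in R}\ell(\{i\})\le\Delta\,\ell(R)$.
\qed
\end{proof}

The rest of this section proves the converse of Theorem \ref{thm:red}. The first step shows that $\rho$ can be improved when a set of jobs is divided among only a few machines.

\begin{lemma}\label{lem:few}
Let $\rho>1$, let $h\ge1$ be a fixed integer, and let $\zeta=(\rho-1)/(2h)$. Given $R\subseteq N$ with $\ell(R)\le C$, a polynomial-time random procedure splits $R$ into $h$ sets whose loads, with probability tending to $1$ as $C\to\infty$, are all at most $(\rho-\zeta)C/h$.
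\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:group} to $R$ with $k=\lceil2W/\zeta\rceil$. Place each $R^u$ in one of the $h$ sets, uniformly and independently. Consider a job or a tool which contributes to the loads of $t$ sets $R^u$. Each of these, other than the first, is placed together with the first with probability $1/h$. So the expected number of the $h$ loads to which this element contributes is at most
\[
 1+(t-1)\left(1-\frac1h\right)=\left(1-\frac1h\right)t+\frac1h.
\]
The expected total load is therefore at most
\[
 \left(1-\frac1h\right)\sum_u\ell(R^u)+\frac{\ell(R)}h\le\left(\rho-\frac{\rho-1}h+\frac Wk\right)C\le\left(\rho-\frac{3\zeta}2\right)C.
\]
By symmetry, the $h$ expected loads are equal. There are at most $C$ sets $R^u$, and moving one of them changes any load by at most the constant $2d(d+1)Wk$. By the bounded differences inequality \cite{McD}, a load exceeds its expectation by $\zeta C/(2h)$ with probability $\exp(-\Omega(C))$.
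\qed
\end{proof}

The second step uses SMALL-SET to find nearly independent pieces of the instance, each of which fits on a few machines. Let $G$ be the graph on $N\cup M$ with the edges $\{i,j\}$, $j\in M(i)$, extended by attaching $p_x-1$ new leaves to every $x\in N\cup M$. It has $n$ nodes, and its degrees do not exceed $b$. For a set $Z$ of its nodes, let $\partial Z$ be the number of edges leaving $Z$. Then
\begin{equation}\label{loadcut}
 \ell(Z\cap N)\le|Z|+W\,\partial Z.
\end{equation}
Indeed, the weight of a job or a tool in $Z$ is paid for by the node itself, its leaves in $Z$, and the edges to its leaves outside $Z$. A needed tool outside $Z$ has weight at most $W$ and is joined by an edge to a job in $Z$.

\begin{lemma}\label{lem:cut}
For every rational $\eta\in(0,1/2]$ and every $\theta>0$, there exists $\xi>0$ with the following property. Let $m\ge4/\eta^4$, let $f^*\le(1+\xi)L$, and let $U$ be a set of at most $\xi n$ nodes of $G$. Then a non-empty set $Z$, disjoint from $U$ and satisfying
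\[
 |Z|\le8L/\eta^3\quad\mbox{and}\quad\partial Z\le\theta|Z|,
\]
can be found in polynomial time by solving one instance of SMALL-SET$(\eta,m)$.
\end{lemma}
\begin{proof}
Choose an even $r\ge2$ so large that $\lambda=1-(\eta^2/2)^{1/r}$ satisfies $b\sqrt{8\lambda}\le\theta$, and let $\xi=\eta/(4r+2)$.

Let $H$ be the transition matrix of the walk on $G$ which takes each incident edge with probability $1/(2b)$ and otherwise stays in place. Let $H_U$ be obtained from $H$ by replacing the rows and columns in $U$ by zeros. Both matrices are symmetric and positive semidefinite. Define
\[
 Q=\left(1-\frac\eta2\right)H_U^r,\qquad\mathbf c=\mathbf1-Q\mathbf1,\qquad w=\frac1n\left(Q+\frac{\mathbf c\,\mathbf c^{\top}}{\|\mathbf c\|_1}\right).
\]
The entries of $\mathbf c$ lie in $[\eta/2,1]$, and $w$ is a weighted graph with $\mu(S)=|S|/n$.

To verify (\ref{promise}), take an optimal partition $N^1,\dots,N^m$. Let $X_e$ consist of the nodes in $N^e\cup M(N^e)$ and their attached leaves. These sets cover all nodes, each edge lies inside one of them, and $|X_e|\le(1+\xi)L$. So at most $\xi n$ nodes belong to more than one $X_e$. Choose a partition with $V_e\subseteq X_e$ for all $e$. Then $\mu(V_e)\le(1+\eta)/m$, and at most $b\xi n$ edges join different classes.

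Start the walk at a uniformly random node. At each step, it changes its class with probability at most $\xi$. At each moment, it is in $U$ with probability at most $\xi$. Hence,
\[
 \sum_e w(V_e,V_e)\ge\left(1-\frac\eta2\right)\bigl(1-(2r+1)\xi\bigr)\ge1-\eta.
\]

Now let $S$ satisfy (\ref{goal}), that is, $|S|\le L/\eta$ and $nw(S,S)\ge\eta L$. The term with $\mathbf c$ contributes to $nw(S,S)$ at most
\[
 \frac{|S|^2}{\eta n/2}\le\frac{2L}{\eta^3m}\le\frac{\eta L}2.
\]
So the non-negative vector $g=H_U^{r/2}\mathbf1_S$, which vanishes on $U$, satisfies
\begin{equation}\label{norms}
 \|g\|_2^2\ge\frac{\eta L}2\ge\frac{\eta^2|S|}2\quad\mbox{and}\quad\|g\|_1\le|S|.
\end{equation}
The numbers $\nu_t=\langle\mathbf1_S,H_U^t\mathbf1_S\rangle/|S|$ are the moments of a probability distribution on the non-negative eigenvalues of $H_U$. By Jensen's inequality and (\ref{norms}), $\nu_{r+1}\ge\nu_r^{1+1/r}\ge(1-\lambda)\nu_r$. Since $\langle g,Hg\rangle=\langle g,H_Ug\rangle=|S|\nu_{r+1}$, summation over the edges of $G$ gives
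\[
 \sum_{\{x,y\}}\bigl(g(x)-g(y)\bigr)^2=2b\,\langle g,(I-H)g\rangle\le2b\lambda\|g\|_2^2.
\]

Let $\bar g=\max\{g-\eta^2/8,0\}$. By (\ref{norms}), its support has at most $8|S|/\eta^2\le8L/\eta^3$ nodes, and
\[
 \|\bar g\|_2^2\ge\|g\|_2^2-\frac{\eta^2}4\|g\|_1\ge\frac12\|g\|_2^2>0.
\]
Truncation does not increase the differences along edges. So, by the Cauchy--Schwarz inequality,
\[
 \sum_{\{x,y\}}\bigl|\bar g(x)^2-\bar g(y)^2\bigr|\le\sqrt{4b\lambda\|\bar g\|_2^2}\,\sqrt{2b\|\bar g\|_2^2}\le\theta\|\bar g\|_2^2.
\]
For the level sets $Z_t=\{x:\bar g(x)^2>t\}$, this says that $\int_0^\infty\partial Z_t\,dt\le\theta\int_0^\infty|Z_t|\,dt$. Hence, one of the at most $n$ non-empty level sets is the required $Z$.
\qed
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\rho>1$. Suppose that, for some $\eta\in(0,1/2]$, SMALL-SET$(\eta,m)$ has a randomised algorithm for every fixed $m$. Then there exists $\varepsilon>0$ such that, for every fixed $m$, MWPSAS$(d,\Delta,W)$ with $m$ parts has a randomised $(\rho-\varepsilon)$-approximation algorithm.
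\end{theorem}
\begin{proof}
It can be assumed that $\eta$ is rational. Set
\[
 K=\frac8{\eta^3},\qquad h=\lceil4\rho(K+1)\rceil,\qquad\zeta=\frac{\rho-1}{2h},\qquad\theta=\frac{\zeta}{4\rho W}.
\]
Take $\xi$ from Lemma \ref{lem:cut}, decreased if necessary so that $\xi\le1/(8\rho)$, and let
\[
 m_0=\max\left\{\frac4{\eta^4},\frac{2K}\xi\right\},\qquad\varepsilon=\min\left\{\frac{\zeta\xi}8,\frac{\rho-1}{2m_0}\right\}.
\]
Fix $m$. Instances of bounded total weight can be solved by enumeration, so assume that $n$ is sufficiently large. If $m<m_0$, then Lemma \ref{lem:few}, applied to $N$ with $m$ in place of $h$, gives $f\le(\rho-\varepsilon)L$.

If $m\ge m_0$, then two solutions are constructed and the better one is returned. The first is given by Theorem \ref{thm:alg}. If $f^*>(1+\xi)L$, then its ratio is at most $\rho/(1+\xi)+o(1)\le\rho-\xi/2\le\rho-\varepsilon$. So it suffices to analyse the second solution for $f^*\le(1+\xi)L$.

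Start with $U=\emptyset$. While $|U|\le\xi n$, find a set $Z$ by Lemma \ref{lem:cut} and add it to $U$. Each call to the algorithm for SMALL-SET is repeated $n$ times and its answers are checked. If no answer is valid, the second solution is abandoned. When $f^*\le(1+\xi)L$, this happens with probability $o(1)$.

Merge the sets found into blocks $Z_1,\dots,Z_s$ with $L\le|Z_t|\le(K+1)L$, discarding a remainder of fewer than $L$ nodes. Now let $U$ be the union of the blocks. Then $s\le m$, each block satisfies $\partial Z_t\le\theta|Z_t|$, and, since $L\le KL\le\xi n/2$,
\[
 \xi n/2\le|U|\le2\xi n.
\]
By (\ref{loadcut}),
\[
 \ell(Z_t\cap N)\le(1+W\theta)|Z_t|\quad\mbox{and}\quad\ell(N\setminus U)\le n-|U|+W\theta|U|.
\]

Split each $Z_t\cap N$ into $h$ sets by Lemma \ref{lem:few} with $C=(1+W\theta)|Z_t|$, and call these sets large. All splits succeed with probability $1-o(1)$. Since $W\theta\le1$, a large set has load at most $2\rho(K+1)L/h\le L/2$, and the loads of all large sets sum to at most $2\rho|U|\le n/2$.

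Split $N\setminus U$ by Lemma \ref{lem:group} with $k=\lceil\sqrt n\,\rceil$, and call these sets small. Each of them has load $O(\sqrt n)$. The loads of all large and small sets sum to at most
\begin{align*}
 &(\rho-\zeta)(1+W\theta)|U|+\rho\bigl(n-|U|+W\theta|U|\bigr)+O(\sqrt n)\\
 &\qquad\le\rho n-(\zeta-2\rho W\theta)|U|+O(\sqrt n)\le\left(\rho-\frac{\zeta\xi}4\right)n+O(\sqrt n).
\end{align*}
Assign the sets by list scheduling, the large ones first. After the large sets have been placed, no part has load above $L/2+L/2=L$. A part which receives a small set ends with load at most $(\rho-\zeta\xi/4)L+O(\sqrt n)$. Since $m$ is fixed and $\rho-\varepsilon>1$, this gives $f\le(\rho-\varepsilon)L\le(\rho-\varepsilon)f^*$ for all sufficiently large $n$.
\qed
\end{proof}

Theorems \ref{thm:red} and \ref{thm:conv} together give the following.

\begin{corollary}\label{cor:equiv}
For any $d,\Delta\ge2$ with $(d,\Delta)\ne(2,2)$ and any $W\ge1$, the following statements are equivalent:
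\begin{itemize}
\item for some $\varepsilon>0$ and every fixed $m$, MWPSAS$(d,\Delta,W)$ with $m$ parts has a randomised $(\rho-\varepsilon)$-approximation algorithm;
\item for some $\eta\in(0,1/2]$ and every fixed $m$, SMALL-SET$(\eta,m)$ has a randomised algorithm.
\end{itemize}
In particular, the first statement holds either for all such triples $(d,\Delta,W)$ or for none of them.
\end{corollary}

\section{Conclusions}

For bounded degrees and weights, the two-phase method of \cite{ZLB} attains the asymptotic ratio (\ref{rho}). Under SSEH and $NP\not\subseteq BPP$, no polynomial-time method does better. Even the case of unit weights, two tools per job and three jobs per tool contains the whole difficulty. A randomised improvement of its ratio $6/5$, by the same constant for every fixed $m$, would give such an improvement for every triple with $\rho>1$.

Three questions are left open. The equivalence concerns a search problem with a partition promise, and it is not shown that the failure of SSEH, which concerns a decision problem, would be enough to improve $\rho$. For $\rho>1$ and any particular $m$, Lemma \ref{lem:few} gives a ratio slightly below $\rho$, and the best ratio for that $m$ is not determined. Finally, it would be of interest to know whether the additive term in Theorem \ref{thm:alg} can be made independent of $f^*$, as it is in \cite{ZLB} for one tool per job.

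\end{document}
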